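# Subgradients in Multiband Frequency Domain Design without a Finite Peak Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

The formula of Apkarian and Noll for the Clarke subdifferential of a multiband performance function requires finitely many active frequencies. We drop this requirement for stable closed loops with positive objective value, on bands that are finite unions of nondegenerate intervals. We prove that a channel of closed-loop order $d$ needs at most $\lfloor d/2\rfloor$ frequencies besides its band edges to represent any subgradient, and that this number is sharp. We also describe the whole subdifferential by linear matrix inequalities on one fixed finite set of frequencies. Finally, we determine when the requirement holds generically. For a generic single-channel plant with $n$ states, $m_2$ controls, $p_2$ measurements and $D_{22}=0$, it holds at every stabilizing controller of order $k$ if and only if $n>k(m_2+p_2-1)+m_2p_2$.

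**Keywords:** $H_\infty$-synthesis, multiband design, Clarke subdifferential, all-pass closed loop, moment problem, pole placement, nonsmooth optimization.

## 1 Introduction

This paper studies the first-order structure of the function

$$f(K)=\max_{i=1,\dots,N}\|T_i(K)\|_{I_i},\qquad \|T_i(K)\|_{I_i}=\max_{\omega\in I_i}\overline\sigma\big(T_i(K,j\omega)\big).\tag{1}$$

Here $K$ is a controller, $T_i(K)$ is a closed-loop channel, and the band $I_i\subset[0,\infty]$ is a union of $q_i$ disjoint closed intervals of positive length. Throughout, the closed loops are stable and $f(K)>0$.

Apkarian and Noll base their multiband synthesis method on a formula for the Clarke subdifferential $\partial f(K)$ [2, Theorem 5.1], which extends their work [1]. They assume that the maximum in (1) is attained at finitely many frequencies. This excludes flat gain curves, which are a classical feature of $H_\infty$ optimal designs [8].

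The closest later result known to us is that of Zheng, Pai and Tang [20, Lemma 5.2]. For the $H_\infty$ norm with an arbitrary peak set, they show that the subgradients are the finite sums of the kind used in [1], with frequencies ranging over that set. The argument applies to (1) as well. Carathéodory's theorem then bounds the number of frequencies by the number of controller parameters plus one. This leaves open how many frequencies are really needed, whether they can be fixed in advance, and when infinite peak sets occur. We address all three questions.

- In a channel of closed-loop order $d$, each subgradient needs only band edges and $\lfloor d/2\rfloor$ further frequencies. This sharp bound does not depend on the numbers of inputs, outputs or intervals, or on singular value multiplicities (Theorem 3.1).
- If the terms for different frequencies are allowed to interact, one finite set of frequencies generates all of $\partial f(K)$. For a flat channel, any $d+1$ points of the band will do, provided they include the at most $d$ points where the multiplicity of $\overline\sigma$ jumps (Theorem 4.1).
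- For a single channel with $D_{22}=0$, stabilizing controllers of order $k$ can produce a flat gain on a nonempty open set of plants if $n\le k(m_2+p_2-1)+m_2p_2$. Otherwise they can do so only within a proper algebraic set (Theorem 5.1). This is the same threshold as for generic pole placement over $\mathbb C$ [15].

Several ideas in the proofs come from earlier work. The link between singular values and a Hamiltonian pencil is that of [3]. Counting interior nodes twice, and moving mass to a prescribed node, come from the Markov–Krein theory of moments [11]; for matrix moment problems on the line with prescribed atoms see [19]. Here the admissible directions vary with the frequency, and we handle this by an induction with minimal polynomial bases [7]. The rank-one decomposition in section 4 is the device behind the KYP lemma and its finite frequency and dual versions [12, 9, 18]. Section 5 uses Rosenthal's nondegeneracy theorem [15].

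Section 2 fixes the setting. Sections 3 and 4 give the two representations of $\partial f(K)$, and section 5 establishes the threshold. Section 6 presents an example which proves sharpness and shows that flat local minima can survive all small perturbations of the plant.

### Notation

We write $\langle X,Y\rangle=\operatorname{Tr}(X^TY)$, and $X^H$ for the conjugate transpose. The relation $X\succeq0$ means that $X$ is Hermitian and positive semidefinite. The submatrix with rows $\alpha$ and columns $\beta$ is $X_{\alpha\beta}$.

The endpoints of the intervals of a band are its *edges*. We put $\iota(\omega)=1$ at an edge and $\iota(\omega)=2$ at the other points of the band, which we call *interior*. To include $\omega=\infty$, we identify a frequency with the angle $\varphi=\arctan\omega\in[0,\pi/2]$.

A *form* is a homogeneous polynomial in $(t,s)$ with real coefficients. A form of negative degree is zero. For a matrix $M$ of forms, put

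$$M^\sim(t,s)=M(t,-s)^T,\qquad M[\varphi]=M(\cos\varphi,\,j\sin\varphi).$$

Then $M^\sim[\varphi]=M[\varphi]^H$.

## 2 Multiband performance and its subgradients

Each channel is given by a real plant

$$\begin{bmatrix}\dot x\\ z\\ y\end{bmatrix}=\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&0\end{bmatrix}\begin{bmatrix}x\\ w\\ u\end{bmatrix},\tag{2}$$

where $x,w,u,z,y$ have dimensions $n,m_1,m_2,p_1,p_2$. We omit the index $i$ when discussing one channel. A controller $K(s)=C_K(sI-A_K)^{-1}B_K+D_K$ of order $k\ge0$ is identified with the matrix $K=\left[\begin{smallmatrix}A_K&B_K\\ C_K&D_K\end{smallmatrix}\right]$. After the usual augmentation of (2) by $k$ states, $K$ acts as a static gain. In terms of the augmented matrices, the closed loop is

$$\mathcal A=A+B_2KC_2,\quad \mathcal B=B_1+B_2KD_{21},\quad \mathcal C=C_1+D_{12}KC_2,\quad \mathcal D=D_{11}+D_{12}KD_{21}.$$

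Its order is $d=n+k$. The derivative of $T=\mathcal C(sI-\mathcal A)^{-1}\mathcal B+\mathcal D$ with respect to $K$ in the direction $H$ is $G_{12}HG_{21}$, where

$$G_{12}=\mathcal C(sI-\mathcal A)^{-1}B_2+D_{12},\qquad G_{21}=C_2(sI-\mathcal A)^{-1}\mathcal B+D_{21}.$$

In sections 2–4 we fix $K$ such that $\mathcal A$ is Hurwitz in every channel and $\gamma:=f(K)>0$. The penalty and barrier functions $f_\mu$, $f_{\mu,\alpha}$ of [2] have the form (1) with one extra channel, so they are covered.

For $\omega\in I_i$ let

$$E_i(\omega)=\ker\big(\gamma^2I-T_i(j\omega)^HT_i(j\omega)\big).$$

The frequency $\omega$ is *active* if $E_i(\omega)\neq\{0\}$. The columns of $V^i_\omega$ form an orthonormal basis of this space. For $w\in E_i(\omega)$ and $Y\succeq0$ put

$$\Phi^i[\omega,w]=\gamma^{-1}\operatorname{Re}\{G_{21}ww^HT^HG_{12}\}^T,\qquad \Phi^i(\omega,Y)=\gamma^{-1}\operatorname{Re}\{G_{21}V_\omega YV_\omega^HT^HG_{12}\}^T,$$

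with the transfer matrices of channel $i$ evaluated at $j\omega$. With $Q=TV_\omega/\gamma$, the second expression is the summand in formula (13) of [2].

The function $f$ is the maximum of the smooth functions $\operatorname{Re}v^HT_i(K,j\omega)w$ over the compact set of all $i$, $\omega\in I_i$ and unit vectors $v,w$. Such a maximum is Clarke regular, and its subdifferential is the convex hull of the active gradients [5, §2.8], [14, Theorem 10.31]. As in [20], this gives

$$\partial f(K)=\operatorname{conv}\{\Phi^i[\omega,w]:\ 1\le i\le N,\ \omega\in I_i,\ w\in E_i(\omega),\ \|w\|=1\}.\tag{3}$$

## 3 Representation I: few frequencies

### 3.1 Hermitian matrices of forms

Fix a band $I$. For $\varepsilon\in\mathbb Z_{\ge0}^r$ put $|\varepsilon|=\sum_a\varepsilon_a$. Let $\mathcal H(\varepsilon)$ be the real vector space of $r\times r$ matrices $M=M^\sim$ whose $(a,b)$ entry is a form of degree $\varepsilon_a+\varepsilon_b$. Call $M$ *admissible* if the Hermitian matrix $M[\varphi]$ has the same number of negative eigenvalues for all $\varphi\in I$.

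**Lemma 1.** *Let $M\in\mathcal H(\varepsilon)$ be admissible, with nullity $r'$ over $\mathbb R(t,s)$. There are $\varepsilon'\in\mathbb Z_{\ge0}^{r'}$ and an $r\times r'$ matrix $W$, whose $(a,b)$ entry is a form of degree $\varepsilon'_b-\varepsilon_a$, such that $MW=0$ and $W$ has rank $r'$ everywhere on $\mathbb C^2\setminus\{0\}$. Moreover, the numbers $\delta(\varphi)=\dim\ker M[\varphi]-r'\ge0$ satisfy*

$$|\varepsilon'|+\sum_{\varphi\in I}\iota(\varphi)\delta(\varphi)\le|\varepsilon|.\tag{4}$$

**Proof.** If $M=0$, take for $W$ the identity. So assume $\rho:=r-r'>0$.

1) The module $\ker M(1,s)\cap\mathbb R[s]^r$ has a torsion-free quotient, so it is a direct summand of $\mathbb R[s]^r$. Each of its bases $w_1,\dots,w_{r'}$ therefore has full rank at every $s\in\mathbb C$. Put $\varepsilon'_b=\max_a(\deg w_{ab}+\varepsilon_a)$, and choose a basis minimizing $|\varepsilon'|$. Homogenizing $w_{ab}$ to degree $\varepsilon'_b-\varepsilon_a$ gives $W$ with $MW=0$ and full rank for $t\ne0$.

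Suppose $W(0,1)c=0$ for a real $c\neq0$. Among the indices with $c_b\ne0$, let $b_0$ maximize $\varepsilon'_b$. Replacing $w_{b_0}$ by $\sum_bc_bs^{\varepsilon'_{b_0}-\varepsilon'_b}w_b$ gives a basis with smaller $|\varepsilon'|$, which is impossible. So $W$ has full rank for $t=0$ too.

2) For a set $\alpha$ of $\rho$ indices, let $w_\alpha$ be $(-1)^{\sum_{a\in\alpha}a}$ times the minor of $W$ obtained by deleting the rows $\alpha$. It is a form of degree $|\varepsilon'|-|\varepsilon|+\sum_{a\in\alpha}\varepsilon_a$.

Take a rank factorization $M=M_1M_2$ over $\mathbb R(t,s)$. Then $M_2W=0$ and $W^\sim M_1=0$. The maximal minors of a full rank matrix are proportional to the signed complementary minors of a basis of its kernel. Hence there is a rational function $g\neq0$ with

$$\det M_{\alpha\beta}=g\,w_\alpha^\sim w_\beta\qquad\text{for all }|\alpha|=|\beta|=\rho .$$

The function $g$ is homogeneous of degree $2(|\varepsilon|-|\varepsilon'|)$. At each point of $\mathbb C^2\setminus\{0\}$ some product $w_\alpha^\sim w_\beta$ is nonzero. Thus $g$ has no poles and is a form. In particular,

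$$\sum_\alpha\det M_{\alpha\alpha}[\varphi]=g[\varphi]\sum_\alpha|w_\alpha[\varphi]|^2,\tag{5}$$

where the last sum is positive. It follows that $g[\varphi]$ is real, so $g$ is even in $s$. Therefore $g[\varphi]=h(\sin^2\varphi)$ for a nonzero polynomial $h$ of degree at most $|\varepsilon|-|\varepsilon'|$.

3) By Rellich's theorem [10, Chapter II, §6], the eigenvalues of $M[\varphi]$ can be chosen analytic in $\varphi\in\mathbb R$. Exactly $r'$ of them vanish identically, and the product of the others is (5). At a point $\varphi\in I$, exactly $\delta(\varphi)$ of these others vanish. By admissibility, the vanishing ones are nonnegative on $I$ near $\varphi$.

If $\varphi$ is interior, each of them vanishes to order at least two, so $h$ vanishes to order at least $2\delta(\varphi)$ at $\sin^2\varphi$. If $\varphi$ is an edge in $(0,\pi/2)$, the order is at least $\delta(\varphi)$.

It remains to treat the edges $0$ and $\pi/2$. With $S=\operatorname{diag}((-1)^{\varepsilon_a})$ we have $M[-\psi]=\overline{M[\psi]}$ and $M[\pi-\psi]=S\overline{M[\psi]}S$. So the number of negative eigenvalues is constant on a two-sided neighborhood of such an edge. Hence $g[\cdot]$ vanishes there to order at least $2\delta(\varphi)$, and $h$ to order at least $\delta(\varphi)$.

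Counting the zeros of $h$ gives (4). □

An *$M$-atom* is a pair $(\varphi,c)$ with $\varphi\in I$ and $c\in\ker M[\varphi]$. A finite list of $M$-atoms $(\varphi_l,c_l)$, with repeated frequencies allowed, defines the linear functional

$$\Lambda(R)=\sum_lc_l^HR[\varphi_l]c_l,\qquad R\in\mathcal H(\varepsilon).$$

Fix $\varphi_0\in I$. The *index* of the list is $\sum_{l:\,\varphi_l\neq\varphi_0}\iota(\varphi_l)$.

**Lemma 2.** *If $M\in\mathcal H(\varepsilon)$ is admissible, every functional defined by a finite list of $M$-atoms is defined by such a list of index at most $|\varepsilon|$.*

**Proof.** We use induction on $r$. The case $r=0$ is trivial.

1) Let $M\neq0$, so that $r'<r$, and take $W$ from Lemma 1. Arrange the vectors attached to one frequency $\varphi$ as the columns of a matrix. Multiplying it on the right by a unitary matrix does not change $\Lambda$. The range of $W[\varphi]$ has codimension $\delta(\varphi)$ in $\ker M[\varphi]$. We may therefore assume that all but at most $\delta(\varphi)$ columns lie in this range. The atoms outside these ranges have total index at most $\sum\iota(\varphi)\delta(\varphi)$, and we keep them.

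The other atoms have the form $(\varphi_l,W[\varphi_l]c'_l)$. Their contribution is $\Lambda'(W^\sim RW)$, where $W^\sim RW\in\mathcal H(\varepsilon')$ and $\Lambda'$ is defined by the pairs $(\varphi_l,c'_l)$. Apply the induction hypothesis to the zero matrix in $\mathcal H(\varepsilon')$. It represents $\Lambda'$ by a list of index at most $|\varepsilon'|$. Multiplication by $W$ turns this into a list of $M$-atoms. By (4), the combined list has index at most $|\varepsilon|$.

2) Let $M=0$, and let $\Gamma$ be the convex cone of all functionals defined by lists of atoms. The matrix $R_0=\operatorname{diag}((t^2-s^2)^{\varepsilon_a})\in\mathcal H(\varepsilon)$ equals the identity at every $\varphi$. Thus $\Gamma$ is generated by a compact set of functionals with value $1$ at $R_0$, and so it is closed.

Let $\Lambda_0$ be defined by the atom $(\varphi_0,e_1)$. There is a largest $\tau\in[0,\Lambda(R_0)]$ with $\Lambda_1:=\Lambda-\tau\Lambda_0\in\Gamma$, and $\Lambda_1$ is not an interior point of $\Gamma$. A supporting hyperplane gives $0\neq M'\in\mathcal H(\varepsilon)$ with $M'[\varphi]\succeq0$ on $I$ and $\Lambda_1(M')=0$.

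Then $M'$ is admissible, and every list defining $\Lambda_1$ consists of $M'$-atoms. By part 1), there is such a list of index at most $|\varepsilon|$. Adding $(\varphi_0,\sqrt\tau e_1)$ leaves the index unchanged. □

### 3.2 Counting frequencies in a subgradient

To a channel we attach the matrix

$$M=\begin{bmatrix}-t^2\mathcal C^T\mathcal C&-sI-t\mathcal A^T&-t\,\mathcal C^T\mathcal D\\ sI-t\mathcal A&0&-\mathcal B\\ -t\,\mathcal D^T\mathcal C&-\mathcal B^T&\gamma^2I-\mathcal D^T\mathcal D\end{bmatrix}.\tag{6}$$

It belongs to $\mathcal H(\varepsilon)$, where $\varepsilon$ consists of $d$ ones followed by zeros. Thus $|\varepsilon|=d$.

At $(t,s)=(\cos\varphi,j\sin\varphi)$ the matrix $sI-t\mathcal A$ is invertible. So the leading $2d\times2d$ block of $M[\varphi]$ has $d$ positive and $d$ negative eigenvalues. Its Schur complement is $\gamma^2I-T^HT$, which is positive semidefinite on the band. Hence $M$ is admissible. The kernel of $M[\varphi]$ consists of the vectors $(x,\eta,w)$ with

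$$w\in E(\omega),\quad x=(sI-t\mathcal A)^{-1}\mathcal Bw,\quad \eta=t(-sI-t\mathcal A^T)^{-1}\mathcal C^Tz,\quad\text{where } z=Tw.$$

For these vectors,

$$z=\mathcal C\,tx+\mathcal Dw,\qquad G_{21}w=C_2\,tx+D_{21}w,\qquad G_{12}^Hz=B_2^T\eta+D_{12}^Tz.\tag{7}$$

Let $r_i$ be the nullity of (6) over $\mathbb R(t,s)$ for channel $i$, and put

$$\Omega_i^*=\{\omega\in I_i:\dim E_i(\omega)>r_i\}.$$

By (4), this set has at most $d_i$ elements. If $r_i=0$, it is the set of active frequencies. If $r_i>0$, the entire band is active, and we call the channel *flat*.

**Theorem 3.1.** *Suppose that all closed loops are stable and $f(K)>0$. Choose any $\omega_0^i\in I_i$ for each channel. Then $\partial f(K)$ is the set of all sums*

$$\sum_{i=1}^N\sum_{\omega\in\Omega_i}\Phi^i(\omega,Y^i_\omega),\qquad Y_\omega^i\succeq0,\qquad\sum_{i,\omega}\operatorname{Tr}Y_\omega^i=1,\tag{8}$$

*where $\Omega_i$ ranges over the finite sets of active frequencies of channel $i$, and*

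$$\sum_{\omega\in\Omega_i\setminus\{\omega_0^i\}}\iota(\omega)\operatorname{rank}Y^i_\omega\le d_i\qquad\text{for every }i.\tag{9}$$

*In particular, every subgradient has a representation in which channel $i$ uses at most $\lfloor d_i/2\rfloor$ interior frequencies, and at most $\lceil d_i/2\rceil+q_i$ frequencies in all.*

**Proof.** By (3), every sum (8) is a subgradient. Conversely, (3) writes a subgradient as $\sum_{i,l}\Phi^i[\omega_{il},w_{il}]$ with $\sum\|w_{il}\|^2=1$. The terms of channel $i$ give a list of atoms of (6).

By (7), both $\|w\|^2$ and

$$\langle\Phi^i[\omega,w],H\rangle=\gamma^{-1}\operatorname{Re}\,(G_{12}^Hz)^HH(G_{21}w)$$

are Hermitian forms in $(tx,\eta,w)$ with constant real symmetric matrices. Each therefore equals $c^HR[\varphi]c$, where $c=(x,\eta,w)$ and $R\in\mathcal H(\varepsilon)$ does not depend on the atom. So the functional of the list determines both the contribution of the channel and its total weight.

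By Lemma 2 we may replace the list by one of index at most $d_i$. Collecting atoms with equal frequency gives (8) and (9).

Now let $\omega_0^i$ be an edge. If $L$ interior frequencies and $e$ other edges carry nonzero weight, then $2L+e\le d_i$ and $e\le2q_i-1$. Hence $L\le\lfloor d_i/2\rfloor$ and $1+L+e\le\lceil d_i/2\rceil+q_i$. ■

**Remark 3.2.** If no channel is flat, (9) holds automatically by (4), and we recover [2, Theorem 5.1]. In general, a flat channel obeys the same count as one with isolated peaks, apart from one prescribed frequency.

## 4 Representation II: fixed frequencies

For a flat channel, the frequencies in (8) depend on the subgradient. We now fix them, and compensate by allowing off-diagonal blocks in $Y$.

Choose a finite set $S_i$ of active frequencies that contains $\Omega_i^*$ and, if the channel is flat, has at least $d_i+1$ elements. Channels without active frequencies are omitted. For an active $\varphi$, with $(t,s)=(\cos\varphi,j\sin\varphi)$, put

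$$\Xi_\varphi=\begin{bmatrix}(sI-t\mathcal A)^{-1}\mathcal BV_\varphi\\ (-sI-t\mathcal A^T)^{-1}\mathcal C^TTV_\varphi\end{bmatrix}.$$

Let $J=[a,b]$ be one of the intervals of $I_i$, written in angles. Define the following block rows, each with one block for every $\varphi\in S_i$:

$$\mathbf V_i=[V_\varphi],\qquad \mathbf G_i=[G_{21}V_\varphi],\qquad \mathbf L_i=[G_{12}^HTV_\varphi],$$

$$F_{iJ}^-=[\sin(\varphi-a)\,\Xi_\varphi],\qquad F_{iJ}^+=[\sin(b-\varphi)\,\Xi_\varphi].$$

**Theorem 4.1.** *Suppose that all closed loops are stable and $f(K)>0$. For any such sets $S_i$, the subdifferential $\partial f(K)$ consists exactly of the matrices*

$$\gamma^{-1}\sum_{i,J}\operatorname{Re}\{\mathbf G_iY_{iJ}\mathbf L_i^H\}^T,$$

*where*

$$Y_{iJ}\succeq0,\qquad F^-_{iJ}Y_{iJ}(F^+_{iJ})^H\succeq0,\qquad\sum_{i,J}\operatorname{Tr}(\mathbf V_iY_{iJ}\mathbf V_i^H)=1.\tag{10}$$

*The second condition includes the linear requirement that the product be Hermitian.*

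**Proof.** We work with one channel and one interval $J$, and drop their indices.

1) For $\varphi\in I$ and $\xi=(\xi_1,\xi_2)$, call $(\varphi,\xi,w)$ a *mode* if

$$s\xi_1=\mathcal A\,t\xi_1+\mathcal Bw,\qquad -s\xi_2=\mathcal A^Tt\xi_2+\mathcal C^Tz,\qquad\gamma^2w=\mathcal B^Tt\xi_2+\mathcal D^Tz,\tag{11}$$

where $z=\mathcal C\,t\xi_1+\mathcal Dw$. Equivalently, $w=V_\varphi v$ and $\xi=\Xi_\varphi v$ for some $v$. The *signature* of the mode is $(t\xi,s\xi,w)$. The equations (11) are linear in the signature, with constant coefficients. So are $\sin(\varphi-a)\xi$, $\sin(b-\varphi)\xi$ and the expressions (7), in which $x=\xi_1$ and $\eta=t\xi_2$.

For $y=(y_\varphi)_{\varphi\in S}$, let $\sigma(y)$ be the sum of the signatures of the modes $(\varphi,\Xi_\varphi y_\varphi,V_\varphi y_\varphi)$. Suppose that

$$\sigma(y)=(\xi\cos\psi,\ j\xi\sin\psi,\ w)\quad\text{for some }\psi\in J\text{ and some }\xi,w.\tag{12}$$

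By linearity, $(\psi,\xi,w)$ is then a mode, and

$$\mathbf Vy=w,\quad\gamma^{-1}\operatorname{Re}\{\mathbf Gyy^H\mathbf L^H\}^T=\Phi[\psi,w],\quad F^-y=\sin(\psi-a)\xi,\quad F^+y=\sin(b-\psi)\xi.\tag{13}$$

2) We claim that the signature of every nonzero mode $(\psi,\xi,w)$ equals some $\sigma(y)$. This is clear if $\psi\in S$. Otherwise the channel is flat and $\psi\notin\Omega^*$. Then $\ker M[\psi]$ is the range of $W[\psi]$, where $W$ is given by Lemma 1 for (6).

Let $(x,\eta,v)$ be column $l$ of $W$. The first block row of $MW=0$ shows that $\eta$ vanishes for $t=0$. Write $\eta=t\hat\eta$ and divide that row by $t$. It follows that $(\varphi,(x,\hat\eta)[\varphi],v[\varphi])$ is a mode for every $\varphi\in I$. Its signature is a vector of forms of degree $\varepsilon'_l\le d$. Since $|S|\ge d+1$, Lagrange interpolation expresses its value at $\psi$ as a linear combination of its values on $S$. The modes obtained from the columns of $W$ span all modes at $\psi$, which proves the claim.

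Given $\psi\in J$ and a unit vector $w\in E(\psi)$, we can therefore find $y$ satisfying (12). By (13), the matrix $Y=yy^H$, with all other $Y_{iJ}$ zero, satisfies (10) and produces $\Phi[\psi,w]$. By (3) and convexity, every subgradient has the asserted form.

3) Conversely, suppose $Y=ZZ^H$ and $X:=F^-Y(F^+)^H\succeq0$. Put $U_\pm=(F^-\pm F^+)Z$. Then $U_+U_+^H-U_-U_-^H=4X\succeq0$, and $U_+U_-^H$ is Hermitian. Thus $U_+^Hu\mapsto U_-^Hu$ is a well-defined symmetric contraction on the range of $U_+^H$.

By Krein's theorem, a symmetric contraction on a subspace extends to a Hermitian contraction $\Delta$ on the whole space; see [6]. So $U_-=U_+\Delta$. Let $(u_l)$ be an orthonormal eigenbasis of $\Delta$, with eigenvalues $\delta_l\in[-1,1]$, and put $y_l=Zu_l$. Then $Y=\sum_l y_ly_l^H$ and

$$F^-y_l=\tfrac{1+\delta_l}2\,U_+u_l,\qquad F^+y_l=\tfrac{1-\delta_l}2\,U_+u_l .$$

Both coefficients are nonnegative. Hence there are $\psi_l\in J$ and $\xi_l$ with $F^-y_l=\sin(\psi_l-a)\xi_l$ and $F^+y_l=\sin(b-\psi_l)\xi_l$. Since $0<b-a<\pi$, the functions $\cos$ and $\sin$ are linear combinations of $\sin(\cdot-a)$ and $\sin(b-\cdot)$. Therefore $y_l$ satisfies (12).

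Apply this to every $Y_{iJ}$ in (10). By (13), the matrix in the theorem is a sum of terms $\Phi^i[\psi_l,w_l]$ with $w_l\in E_i(\psi_l)$ and $\sum\|w_l\|^2=1$. It is a subgradient by (3). ■

**Remark 4.2.** 1) Minimizing the Frobenius norm over this set is a single semidefinite program. Its value is $\operatorname{dist}(0,\partial f(K))$. If the value is positive, the negative of the minimizer is the direction of steepest descent. There is no discretization error.

2) Every column of the block rows is a linear function of one signature. One may therefore keep only columns whose signatures form a basis of their span. By step 2) and (4), this reduces the order of $Y_{iJ}$ to at most $\sum_l(\varepsilon'_l+1)+\sum_\varphi\delta(\varphi)\le d_i+r_i$.

## 5 Occurrence of flat channels

We now consider one channel with fixed dimensions $n,m_1,p_1,m_2,p_2\ge1$, and a fixed controller order $k\ge0$. The plants (2), before augmentation, form a real vector space $\mathcal P$. Put

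$$n_*=k(m_2+p_2-1)+m_2p_2,\qquad d=n+k.$$

### 5.1 An all-pass closed loop

Let $\mathbb R_l[s]$ denote the real polynomials of degree at most $l$. Given $a_1,b_1\in\mathbb R_n[s]$ and $a_2,\dots,a_{m_2},b_2,\dots,b_{p_2}\in\mathbb R_d[s]$, put

$$\mathcal U=a_1\mathbb R_k[s]+\operatorname{span}\{a_2,\dots,a_{m_2}\},\qquad\mathcal V=b_1\mathbb R_k[s]+\operatorname{span}\{b_2,\dots,b_{p_2}\}.$$

Let $\mathcal E$ be the $(d+1)$-dimensional space of even polynomials in $\mathbb R_{2d}[s]$.

**Lemma 3.** *If $n\le n_*$, one can choose the $a_\mu$, the $b_\nu$ and $\lambda>0$ so that $\mathcal E$ is spanned by $(\lambda^2-s^2)^d$ and the even parts of the products $uv$ with $u\in\mathcal U$, $v\in\mathcal V$.*

**Proof.** Put $x=1/s$, $\alpha_\mu=\mu-1$ and $\beta_\nu=(\nu-1)m_2$. The sums $\alpha_\mu+\beta_\nu$ are distinct. Take $a_1=b_1=s^n$. For $\mu,\nu\ge2$, let $s^{-d}a_\mu$ and $s^{-d}b_\nu$ be the Taylor polynomials of degree $d$ of $e^{\alpha_\mu x}$ and $e^{\beta_\nu x}$.

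Modulo $x^{d+1}$, the functions $s^{-2d}uv$ then include all $x^le^{(\alpha_\mu+\beta_\nu)x}$ with

- $0\le l\le2k$ if $\mu=\nu=1$;
- $0\le l\le k$ if exactly one of $\mu,\nu$ equals $1$;
- $l=0$ otherwise.

These $n_*+k$ functions form a basis of solutions of a differential equation with constant coefficients, of order $n_*+k\ge d$. So their linear combinations attain each vanishing order $0,\dots,d-1$ at $x=0$. Hence the span of the products $uv$ contains polynomials of each degree $d+1,\dots,2d$.

Now substitute $c(1+s)$ for $s$ in all $a_\mu,b_\nu$. This preserves the degree bounds and the space $\mathbb R_k[s]$. After normalization, the $d$ polynomials just found tend to $(1+s)^{d+1},\dots,(1+s)^{2d}$ as $c\to\infty$. The even parts of these limits are linearly independent, since an odd linear combination would be divisible by $(1+s)^{d+1}(1-s)^{d+1}$.

For large $c$, the even parts of the products thus span a subspace of $\mathcal E$ of codimension at most one. The polynomials $(\lambda^2-s^2)^d$, $\lambda>0$, span $\mathcal E$, so a suitable $\lambda$ exists. □

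**Lemma 4.** *Let $\chi(s)=(s+\lambda)^d$ with $\lambda>0$, and $\theta(s)=\chi(-s)/\chi(s)$. After an arbitrarily small change of $a_1$ and $b_1$, there are a plant (2) of order $n$ with $m_1=p_1=1$ and a controller of order $k$ with the following properties. The closed loop has characteristic polynomial $\chi$ and transfer function $\theta$. The entries of $G_{12}$ span $\mathcal U/\chi$, and those of $G_{21}$ span $\mathcal V/\chi$.*

**Proof.** Let $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ be a minimal realization of $\theta$. It has order $d$. By observability and controllability there are unique columns $g_\mu$, rows $c_\nu$ and scalars $h_\mu,h'_\nu$ with

$$a_\mu/\chi=\mathcal C(sI-\mathcal A)^{-1}g_\mu+h_\mu,\qquad b_\nu/\chi=c_\nu(sI-\mathcal A)^{-1}\mathcal B+h'_\nu .$$

If $k=0$, these data define the plant, and we take $K=0$.

Let $k\ge1$. Since $a_1$ and $b_1$ have degree at most $d-k$, we have $h_1=h_1'=0$ and

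$$\mathcal C\mathcal A^lg_1=c_1\mathcal A^l\mathcal B=0\qquad(0\le l\le k-2).\tag{14}$$

Let $\Sigma$ have the columns $\mathcal A^lg_1$, and $\Pi$ the rows $c_1\mathcal A^l$, for $0\le l<k$. Then $\det(\Pi\Sigma)$ is a polynomial in the coefficients of $a_1,b_1$. It is nonzero for $a_1=(s+\lambda)^n$, $b_1=1$. Indeed, in that case the range of $\Sigma$ is an $\mathcal A$-invariant subspace of dimension $k$, and $(c_1,\mathcal A)$ is observable. A small change therefore makes $\Pi\Sigma$ invertible.

Let $Q$ be the projection onto the $n$-dimensional space $\ker\Pi$ along the range of $\Sigma$. Write the state as $x=x_P+\Sigma x_K$ with $x_P=Qx$. By (14), the realization of $\theta$ becomes

$$\begin{aligned}\dot x_P&=Q\mathcal Ax_P+Q\mathcal Bw+Q\mathcal A^kg_1u_1,&\dot x_K&=(\Pi\Sigma)^{-1}(\Pi\mathcal A\Sigma x_K+e_ky_1),\\ z&=\mathcal Cx_P+\mathcal Dw+\mathcal C\mathcal A^{k-1}g_1u_1,&u_1&=e_k^Tx_K,\\ y_1&=c_1\mathcal A^kx_P+c_1\mathcal A^{k-1}\mathcal Bw,\end{aligned}$$

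where $e_k$ is the last unit vector of $\mathbb R^k$. The left column is a plant of order $n$, and the right column is a controller of order $k$.

For $\mu\ge2$ add a control $u_\mu$ that enters $\dot x_P$ through $Qg_\mu$ and $z$ through $h_\mu$. For $\nu\ge2$ add the measurement $y_\nu=c_\nu x_P+h'_\nu w$. Extend the controller by zeros.

The entries of $G_{21}$ are the closed-loop transfer functions from $w$ to $(x_K,y)$. Since $x_K=(\Pi\Sigma)^{-1}\Pi x$, those to $x_K$ span $b_1\mathbb R_{k-1}[s]/\chi$ by (14). Modulo this space, the one to $y_1$ is $s^kb_1/\chi$, and the one to $y_\nu$, $\nu\ge2$, is $b_\nu/\chi$.

Likewise, the transfer functions to $z$ from signals added to $\dot x_K$ form the row $\mathcal C(sI-\mathcal A)^{-1}\Sigma$, whose entries span $a_1\mathbb R_{k-1}[s]/\chi$. Modulo this space, signals added to $u_1$ and to $u_\mu$, $\mu\ge2$, give $s^ka_1/\chi$ and $a_\mu/\chi$. □

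### 5.2 The threshold

We need one result on pole placement. For a complex controller of order $k$, let $\pi(s)$ be the vector of maximal minors of $\left[\begin{smallmatrix}I\\ K(s)\end{smallmatrix}\right]$, multiplied by $\det(sI-A_K)$. This is a nonzero vector of polynomials of degree at most $k$. The closure $\mathcal K_k$ of the set of these vectors in the projective space of their coefficients is a projective variety. For a fixed plant, the closed-loop characteristic polynomial is a linear function $\chi_\pi$ of $\pi$; see (15) below.

*Rosenthal's theorem* states that a generic complex strictly proper system of order $n_*$, with $m_2$ inputs and $p_2$ outputs, is $k$-nondegenerate. This means that $\chi_\pi\not\equiv0$ for every $\pi\in\mathcal K_k$. See [15], and also [13], [16, §2.3]. The static case goes back to [4], and the parameter count to [17].

**Theorem 5.1.**

(a) *If $n>n_*$, there is a proper algebraic subset of $\mathcal P$ outside which the following holds. For every stabilizing controller of order $k$ and every band $I$, the value $\|T(K)\|_I$ is attained at only finitely many frequencies of $I$.*

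(b) *If $n\le n_*$, there is a nonempty open subset of $\mathcal P$ in which every plant has a stabilizing controller of order $k$ for which $\overline\sigma(T(K,j\omega))$ is a positive constant on $[0,\infty]$.*

**Proof.** 1) Let $n>n_*$, and allow complex plants. For index sets with $|\alpha|=|\beta|$, put $\tau_{\alpha\beta}=\chi_\pi\det T_{\alpha\beta}$. A Schur complement gives

$$\tau_{\alpha\beta}(s)=\det(sI-A_K)\det\begin{bmatrix}sI-A&-B_2K(s)&-(B_1)_{\cdot\beta}\\ -C_2&I&-(D_{21})_{\cdot\beta}\\ (C_1)_{\alpha\cdot}&(D_{12})_{\alpha\cdot}K(s)&(D_{11})_{\alpha\beta}\end{bmatrix}.\tag{15}$$

The middle block column is a matrix of plant data times $\left[\begin{smallmatrix}I\\ K(s)\end{smallmatrix}\right]$. By Laplace expansion and the Cauchy–Binet formula, $\tau_{\alpha\beta}$ is linear in $\pi$, with coefficients polynomial in $s$ and the plant data. So it is defined for all $\pi\in\mathcal K_k$.

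Let $m=\min(m_1,p_1)$. For $(\lambda_0:\lambda_1)\in\mathbb P^1$ put

$$\Theta(s)=\sum_{l=0}^m\lambda_0^{m-l}(-\lambda_1)^l\sum_{|\alpha|=|\beta|=l}\tau_{\alpha\beta}(s)\tau_{\alpha\beta}(-s).$$

For a real plant and a real stabilizing controller, Cauchy–Binet gives

$$\Theta(j\omega)=|\chi_\pi(j\omega)|^2\prod_{l=1}^m\big(\lambda_0-\lambda_1\sigma_l(T(j\omega))^2\big).$$

Hence if $\overline\sigma(T(j\omega))=\gamma$ at infinitely many frequencies, then $\Theta\equiv0$ for $(\lambda_0:\lambda_1)=(\gamma^2:1)$.

Since $\mathcal K_k\times\mathbb P^1$ is projective, the complex plants for which $\Theta\equiv0$ at some point of $\mathcal K_k\times\mathbb P^1$ form an algebraic set. It suffices to find one complex plant outside this set, because its real points then form a proper algebraic subset of $\mathcal P$.

2) Take a $k$-nondegenerate system of order $n_*$ from $u$ to $y$, and add $n-1-n_*$ disconnected states. This multiplies every $\chi_\pi$ by one fixed nonzero polynomial. Use the last state for a decoupled system from $w$ to $z$ with transfer matrix

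$$T_0(s)=D_0+\frac{\mathbf 1\mathbf 1^T}{s+1},\qquad D_0=\operatorname{diag}(1,\dots,m),\qquad\mathbf 1=(1,\dots,1)^T,$$

padded with zeros to size $p_1\times m_1$. For this plant $T$ does not depend on the controller. By linearity, $\tau_{\alpha\beta}=\chi_\pi\det T_{\alpha\beta}$ on all of $\mathcal K_k$. Thus

$$\Theta(s)=\chi_\pi(s)\chi_\pi(-s)\det\big(\lambda_0I_m-\lambda_1T_0(-s)^TT_0(s)\big),\qquad\chi_\pi\not\equiv0 .$$

The matrices $T_0(\infty)=D_0$ and $T_0(0)=D_0+\mathbf 1\mathbf 1^T$ are positive definite. They have no common eigenvalue, since $\det(T_0(0)-lI)=\prod_{l'\neq l}(l'-l)\neq0$ for $l=1,\dots,m$. So the last determinant cannot vanish both at $s=0$ and at $s=\infty$. Hence $\Theta\not\equiv0$, which proves (a).

3) Let $n\le n_*$. For a real plant and controller with closed-loop characteristic polynomial $\chi$, and for $\gamma>0$, put

$$\Psi(s)=\chi(s)\chi(-s)\det\big(\gamma^2I-T(-s)^TT(s)\big).$$

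Up to sign, this is the determinant of (6) at $t=1$. So $\Psi$ lies in $\mathcal E$ and depends polynomially on the plant, on $K$ and on $\gamma$.

Choose data as in Lemma 3. Their spanning property survives small changes, so we can apply Lemma 4 and retain it. Pad the resulting plant with zeros to dimensions $m_1,p_1$. Its closed loop is $T=\operatorname{diag}(\theta,0)$, and $\Psi=0$ for $\gamma=1$.

On the imaginary axis, $I-T^HT=\operatorname{diag}(0,1,\dots,1)$. A variation $\delta K$ changes $T_{11}$ to first order by $g/\chi^2$, where $g$ ranges over the span of the products $uv$, $u\in\mathcal U$, $v\in\mathcal V$. Consequently

$$\delta\Psi(j\omega)=2|\chi(j\omega)|^2\Big(\delta\gamma-\operatorname{Re}\big(\overline{\theta(j\omega)}\,\delta T_{11}(j\omega)\big)\Big)=2(\lambda^2+\omega^2)^d\,\delta\gamma-2\operatorname{Re}g(j\omega).\tag{16}$$

Since $\operatorname{Re}g(j\omega)$ is the even part of $g$ at $j\omega$, Lemma 3 shows that this derivative maps onto $\mathcal E$.

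By the implicit function theorem, every nearby plant admits a nearby pair $(K,\gamma)$ with $\Psi=0$. The closed loop is still stable, and $\gamma$ is a singular value at every frequency. All singular values other than the largest are uniformly close to $0$, whereas $\gamma$ is close to $1$. Hence $\overline\sigma\equiv\gamma$, which proves (b). ■

**Remark 5.2.** Part (a) covers every controller of order $k$, so it also covers structured ones. It applies to (1) channel by channel. Genericity refers to all entries of (2), and plants with a special structure may belong to the exceptional set. Part (b) concerns unstructured controllers and does not assert that they are optimal.

## 6 An extremal example

Let $k=0$, $m_1=p_1=1$ and $n=m_2p_2$, so that $d=n=n_*$. Every $n\ge1$ occurs in this way. Put $\zeta=(1-s)/(1+s)$. As in the case $k=0$ of Lemma 4, there is a stable plant of order $n$ such that, at $K=0$,

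$$T=\zeta^n,\qquad G_{12}=(\zeta^{n-a})_{a=0,\dots,m_2-1},\qquad G_{21}=(\zeta^{bm_2})_{b=1,\dots,p_2}.$$

We have $\zeta(j\omega)=e^{-j\vartheta}$ with $\vartheta=2\arctan\omega$. The entries of $\Phi[\omega,1]$ are $\cos((bm_2-a)\vartheta)$, and $bm_2-a$ runs through $1,\dots,n$. For $f=\|T\|_I$, after reordering the entries,

$$\partial f(0)=\operatorname{conv}\{(\cos\vartheta,\cos2\vartheta,\dots,\cos n\vartheta):\omega\in I\}.\tag{17}$$

**Proposition 6.1.**

(i) *For every band $I$ and every $\omega_0\in I$, the bound $d=n$ in (9) cannot be lowered. Some subgradient in (17) needs $\lfloor n/2\rfloor$ interior frequencies.*

(ii) *If $n\ge2$, no fixed finite set of frequencies generates (17) through the uncoupled formula (8).*

(iii) *Let $I=[0,\infty]$. Every plant sufficiently close to this one has a strict local minimizer $K$ of $f$ at which the channel is flat. At this minimizer, every representation (8) of $0\in\partial f(K)$ uses at least $\lfloor n/2\rfloor$ interior frequencies.*

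**Proof.** Put $x=\cos\vartheta$. A representation of a point of (17) is a finitely supported probability measure in $x$. Two such measures represent the same point exactly when they agree on polynomials of degree at most $n$.

(i) The set (17) has dimension $n$. Each interior node other than $\omega_0$ contributes two parameters, and each edge other than $\omega_0$ contributes one. The weight at $\omega_0$ is then determined. So the points for which the sum in (9) can be made less than $n$ lie in finitely many smooth images of $\mathbb R^{n-1}$, and form a null set.

For $n\ge2$, take a measure with positive weights at $\lfloor n/2\rfloor$ distinct interior nodes $x_l$. It annihilates $\prod_l(x-x_l)^2$. Every measure representing the same point is therefore supported on these nodes, and has the same weights by Lagrange interpolation.

(ii) The polynomial $(x-x_1)^2$ shows that the point of the curve at $x_1$ is represented only by the unit mass at $x_1$.

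(iii) Here the derivative (16) is

$$2(1+\omega^2)^n\Big(\delta\gamma-\sum_{a,b}\delta K_{ab}\cos((bm_2-a)\vartheta)\Big),$$

which is a bijection onto $\mathcal E$. So each nearby plant has a gain $K$ near $0$ with $|T|$ constant. Its curve $\omega\mapsto\Phi[\omega,1]$ is uniformly close to the curve in (17).

A nonzero cosine polynomial without constant term has mean zero on $[0,\pi]$, and so takes a positive value. Hence $\max_\omega\langle\Phi[\omega,1],H\rangle\ge c\|H\|_F$ for some $c>0$. This persists for nearby plants with $c/2$ in place of $c$. The left side is $f'(K;H)$ and $f$ is locally Lipschitz, so $K$ is a strict local minimizer.

For the last assertion we may assume $n\ge2$. The convex combinations of the two endpoints of the curve in (17) and $\lfloor n/2\rfloor-1$ further points $x_l$ form a compact set. This set does not contain $0$. Otherwise the corresponding measure would reproduce the mean over $\vartheta\in[0,\pi]$ of every polynomial in $x$ of degree at most $n$. But $(1-x^2)\prod_l(x-x_l)^2$ has positive mean and vanishes at all the nodes. By compactness, the same exclusion holds for every uniformly close curve. ■

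## 7 Conclusion

For stable closed loops with $f(K)>0$, the multiband subdifferential has an exact finite description even when entire bands are active. Each subgradient needs at most $\lfloor d/2\rfloor$ interior frequencies in a channel of order $d$, and this many can be necessary to certify a local minimum on an open set of plants. The whole subdifferential is given by linear matrix inequalities on frequencies fixed in advance. For generic single-channel plants, the finite peak assumption of [2] holds at all stabilizing controllers of order $k$ precisely when $n>k(m_2+p_2-1)+m_2p_2$.

## References

[1] P. Apkarian and D. Noll, *Nonsmooth $H_\infty$ synthesis*, IEEE Trans. Automat. Control, 51 (2006), pp. 71–86.

[2] P. Apkarian and D. Noll, *Nonsmooth optimization for multiband frequency domain control design*, Automatica, 43 (2007), pp. 724–731. Numbering follows the preprint.

[3] S. Boyd, V. Balakrishnan, and P. Kabamba, *A bisection method for computing the $H_\infty$ norm of a transfer matrix and related problems*, Math. Control Signals Systems, 2 (1989), pp. 207–219.

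[4] R. W. Brockett and C. I. Byrnes, *Multivariable Nyquist criteria, root loci, and pole placement: a geometric viewpoint*, IEEE Trans. Automat. Control, 26 (1981), pp. 271–284.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[6] C. Davis, W. M. Kahan, and H. F. Weinberger, *Norm-preserving dilations and their applications to optimal error bounds*, SIAM J. Numer. Anal., 19 (1982), pp. 445–469.

[7] G. D. Forney, *Minimal bases of rational vector spaces, with applications to multivariable linear systems*, SIAM J. Control, 13 (1975), pp. 493–520.

[8] J. W. Helton, *Worst case analysis in the frequency domain: the $H^\infty$ approach to control*, IEEE Trans. Automat. Control, 30 (1985), pp. 1154–1170.

[9] T. Iwasaki and S. Hara, *Generalized KYP lemma: unified frequency domain inequalities with design applications*, IEEE Trans. Automat. Control, 50 (2005), pp. 41–59.

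[10] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1976.

[11] M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*, American Mathematical Society, 1977.

[12] A. Rantzer, *On the Kalman–Yakubovich–Popov lemma*, Systems Control Lett., 28 (1996), pp. 7–10.

[13] M. S. Ravi, J. Rosenthal, and X. Wang, *Dynamic pole assignment and Schubert calculus*, SIAM J. Control Optim., 34 (1996), pp. 813–832.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[15] J. Rosenthal, *On dynamic feedback compensation and compactification of systems*, SIAM J. Control Optim., 32 (1994), pp. 279–296.

[16] F. Sottile, *Rational curves on Grassmannians: systems theory, reality, and transversality*, arXiv:math/0012079.

[17] J. C. Willems and W. H. Hesselink, *Generic properties of the pole placement problem*, Proc. 7th IFAC World Congress, 1978.

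[18] S. You and A. Gattami, *H infinity analysis revisited*, arXiv:1412.6160.

[19] A. Zalar and I. Zobovič, *Matricial Gaussian quadrature rules: singular case*, arXiv:2511.19247.

[20] Y. Zheng, C.-F. Pai, and Y. Tang, *Benign nonconvex landscapes in optimal and robust control, Part I: Global optimality*, arXiv:2312.15332.
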